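# Sharp Tails of Stochastic Gradient Descent in the Interpolation Regime, With and Without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the high-probability behavior of averaged stochastic gradient descent on convex problems whose sample losses have a common minimizer. For $L$-smooth losses and initial distance $D$, Galli, Parletta and Paudice proved an error bound of order $LD^2\log(1/\beta)/n$ after $n$ iterations, with failure probability $\beta$. We improve this theorem in two ways. First, we remove smoothness. With the Polyak step size, we prove a bound governed only by the distribution of the growth of the losses around the minimizer. For every such distribution, a lower bound for all estimators matches it, up to a constant factor and a constant rescaling of $D$. Second, in the smooth case we identify the extremal law of the cumulative error and lower both constants of the earlier bound. For step size $1/L$ and $\beta$ below a numerical threshold, the error is at most $LD^2\log(1/\beta)/(2n)$, whereas no estimator can guarantee less than $LD^2(1-\beta^{1/n})/2$. Averaged SGD therefore attains the exact minimax constant.

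## 1 Introduction

Stochastic Gradient Descent (SGD) minimizes a population loss using one sample at a time. When a single point minimizes all sample losses, a property known as *interpolation*, its expected error on smooth convex problems decays as $n^{-1}$ instead of $n^{-1/2}$ [SST10, VBS19].

Galli, Parletta and Paudice [GPP26, Theorem 3.1] showed that this fast rate also holds with high probability. They consider convex $L$-smooth losses and step-size policies satisfying a descent condition with parameter $\bar\phi$. With probability at least $1-\beta$, the average iterate then has error

$$
\Delta(\bar x_n)\le\Big[\frac1{\bar\phi L}+\frac43\log\frac1\beta\Big]\frac{LD^2}{n}.\tag{1.1}
$$

Two questions remain. The bound requires one smoothness constant for all samples, which excludes nonsmooth losses and even least squares with Gaussian covariates. What replaces it for general convex losses? And when (1.1) does apply, how far is it from the best guarantee that any algorithm can offer?

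**Contributions.** We answer both questions.

- For *smooth* losses, under the assumptions of (1.1), we identify the extremal law of the cumulative error (Theorem 3.1). The constants $1$ and $4/3$ become $\pi^2/12$ and $1/2$. For step size $1/L$ and small $\beta$, the first term disappears entirely (Theorem 3.2), and the remaining constant is optimal among all estimators.

- For *general convex* losses, we prove a high-probability bound for the Stochastic Polyak Step size (SPS), with no smoothness, Lipschitz or light-tail assumption (Theorem 4.1). In finite dimension it covers every convex interpolating problem. Theorem 4.2 gives a corresponding lower bound for each distribution of the growth of the losses. For Lipschitz losses, for example, the minimax rate is $n^{-1/2}+\log(1/\beta)/n$, rather than $\sqrt{\log(1/\beta)/n}$.

- We extend the rate $\log(1/\beta)/n$ to losses that are smooth only *on average* (Theorem 5.1). This covers Gaussian least squares and gradients with only two moments.

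### 1.1 Related Works

**SGD under Interpolation.** In-expectation rates are known for constant steps [MBB18, VBS19], line search [VML+19] and SPS [LVLL21]. For the last iterate, near-optimal rates in expectation are given in [ASSK25, SK26]. The work closest to ours is [GPP26]. We use its step-size condition and its observation that Fejér monotonicity bounds the sample losses along the trajectory. We replace its Bernstein argument by an exact comparison inequality. An optimal constant in front of $\log(1/\beta)$ was found in [vP26] for a different regime, where noise dominates and the rate is $n^{-1/2}$.

**Polyak Steps without Smoothness.** The adaptivity of stochastic Polyak steps to the regularity of the losses is studied in [AD19, GGL+25, OD25, HGJ+25], mainly in expectation. Deterministic rates in terms of an upper growth function appear in [Gri19], following Shor, and quadratic upper growth is studied in [GTD22]. Our one-step inequality is a variant of these arguments. To our knowledge, the optimal confidence bounds under a random growth function were not known.

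**Sharp Martingale Inequalities.** If nonnegative adapted variables sum to at most one, then the sum of their conditional means has an exponential tail. This fact is classical; see [Gar73], and [Ose10] for sharp inequalities of this kind. It is the case $\theta=1$ of Lemma 3.4, and we claim no novelty for that case or for the special-function method used to prove it.

## 2 Problem Setting

Let $\mathcal X$ be a real separable Hilbert space. We minimize a finite objective $F(x)=\mathbb E[f(x,Z)]$, with $f$ jointly measurable, using independent samples $Z_1,Z_2,\dots$ from the law $\mathcal P$ of $Z$.

**Assumption 1 (Convexity and Interpolation).** There is a point $x_\star$ such that, for almost every $z$, the function $f(\cdot,z)$ is convex, continuous and minimized at $x_\star$.

**Assumption 2 (Smoothness).** For almost every $z$, the function $f(\cdot,z)$ has an $L$-Lipschitz gradient.

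**Notation.** We write $\Delta(x)=F(x)-F(x_\star)$ and $\Delta(x,z)=f(x,z)-f(x_\star,z)\ge0$. The number $D>0$ satisfies $\|x_1-x_\star\|\le D$. For $\beta\in(0,1)$ we put $\ell=\log(1/\beta)$. The $\sigma$-field $\mathcal F_k$ records the first $k$ iterations, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$. Thus $\mathbb E_k\Delta(x_k,Z_k)=\Delta(x_k)$.

**Stochastic Gradient Descent.** Let $g(x,z)$ be a measurable choice of subgradient of $f(\cdot,z)$ at $x$. From a fixed $x_1$, the iterates and their averages are

$$
x_{k+1}=x_k-\eta_k\,g(x_k,Z_k),\qquad \bar x_n=\frac1n\sum_{k=1}^nx_k .
$$

SPS is the choice $\eta_k=\Delta(x_k,Z_k)/\|g(x_k,Z_k)\|^2$, with $\eta_k=0$ if the subgradient vanishes. It needs the minimal value of each sample loss and has no parameters.

**Assumption 3 (Step Size Condition).** For some $\bar\phi>0$ and every $k$, almost surely,
$$
\|x_{k+1}-x_\star\|^2\le\|x_k-x_\star\|^2-2\bar\phi\,\Delta(x_k,Z_k).
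$$

Assumptions 1–3 are the hypotheses of (1.1). Under Assumptions 1 and 2, Proposition 2.1 of [GPP26] verifies Assumption 3 for constant steps $\eta\in(0,2/L)$ with $\bar\phi=\eta\min\{1,2-L\eta\}$, for SPS with $\bar\phi=1/(4L)$, and for stochastic line search.

**Minimax Quantiles.** The point $\bar x_n$ depends on $n-1$ samples. We compare it with all measurable, possibly randomized, estimators $\hat x$ that observe the entire functions $f(\cdot,Z_1),\dots,f(\cdot,Z_{n-1})$. For a class of problems, let $\mathcal M_n(\beta)$ be the infimum of the $\varepsilon$ for which some estimator satisfies $\mathbb P(\Delta(\hat x)\le\varepsilon)\ge1-\beta$ throughout the class. The estimator may know the class, $\mathcal X$, $x_1$, $n$ and $\beta$. Our classes contain problems of every dimension.

## 3 Convex Smooth Optimization

Let $E_0,E_1,\dots$ be independent exponential variables of mean one. For $\theta\in(0,1]$ define

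$$
W_\theta=E_0+\sum_{j\ge1}(1-\theta)^jE_j .
$$

**Theorem 3.1.** *Let Assumptions 1–3 hold, and put $\theta=\min\{1,L\bar\phi\}$.*

*(i) For every $t\in\mathbb R$,*
$$
\mathbb E\Big(\sum_{k\ge1}\Delta(x_k)-t\Big)_+\le\mathbb E\Big(\frac{LD^2}2W_\theta-t\Big)_+ .
$$

*(ii) For every $\beta\in(0,1)$, with probability at least $1-\beta$, simultaneously for all $n\ge1$,*
$$
\Delta(\bar x_n)\le\Big[\frac{\pi^2}{12\,\bar\phi L}+\frac12\log\frac1\beta\Big]\frac{LD^2}n .
$$
*For $\eta_k=1/L$, the bracket can be replaced by $\frac12+\frac12\log\frac1\beta$.*

Part (ii) is strictly smaller than (1.1) for all parameter values.

Part (i) cannot be improved for any $\theta$ or $t$. To see this, take $f(x,z)=zLx^2/2$ on $\mathbb R$, with $Z$ Bernoulli of mean $p$, $x_1=D$ and $\eta_k=(1+\sqrt{1-\theta})/L$. Then $L\bar\phi=\theta$, and the cumulative error equals $\frac{LD^2}2\sum_{j\ge0}(1-\theta)^jpN_j$ for independent geometric variables $N_j$ of mean $1/p$. This converges in law to $\frac{LD^2}2W_\theta$ as $p\to0$.

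For step size $1/L$ and high confidence, even the additive $1/2$ can be removed.

**Theorem 3.2.** *There is a numerical constant $\beta_0>0$ with the following property. Let Assumptions 1 and 2 hold, and let $\eta_k=1/L$. For every $\beta\in(0,\beta_0]$, with probability at least $1-\beta$, simultaneously for all $n\ge1$,*
$$
\Delta(\bar x_n)\le\frac{LD^2}{2n}\log\frac1\beta .
$$

The proof is in Appendix B. Combining it with Theorem 4.2 below, we find that the class defined by Assumptions 1 and 2 satisfies, for $\beta\le\beta_0$,

$$
\frac{LD^2}2\big(1-\beta^{1/n}\big)\le\mathcal M_n(\beta)\le\frac{LD^2}{2n}\log\frac1\beta,
\qquad
\lim_{n\to\infty}n\,\mathcal M_n(\beta)=\frac{LD^2}2\log\frac1\beta .
$$

So neither extra passes, nor momentum, nor empirical risk minimization can improve on the constant of one-pass averaged SGD.

**Remark 3.3.** The value of $\beta_0$ produced by our proof is extremely small, and we have not tried to optimize it. For the other values of $\beta$, Theorems 3.1 and 4.2 locate the limit points of $n\mathcal M_n(\beta)$ within an additive $LD^2/2$.

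### 3.1 Proof of Theorem 3.1

The proof of (1.1) bounds every sample loss by $LD^2/2$. However, each incurred loss shrinks the distance to $x_\star$, and with it the range of all later losses. We track this feedback exactly.

**A Comparison Inequality.**

**Lemma 3.4.** *Let $\theta\in(0,1]$, and let $(Y_k)$ be adapted, with $0\le Y_k\le\rho_k:=1-\theta\sum_{i<k}Y_i$. Put $A_k=\sum_{i\le k}\mathbb E_iY_i$. Then, for every real $t$,*
$$
\mathbb E(A_\infty-t)_+\le\mathbb E(W_\theta-t)_+\qquad\text{and}\qquad\mathbb P(A_\infty>t)\le e^{c_\theta-t},
$$
*where $c_\theta=1+\frac{\pi^2}6\cdot\frac{1-\theta}\theta\le\frac{\pi^2}{6\theta}$.*

*Proof.* Let $q=1-\theta$ and $U(\rho,t)=\mathbb E(\rho W_\theta-t)_+$. This function is convex and positively homogeneous. Put $u(t)=U(1,t)$ and $v(t)=U(q,t)$. We can write $W_\theta=E_0+qW'$, where $W'$ is a copy of $W_\theta$ independent of $E_0$. Hence $u(t)=\int_0^\infty e^{-s}v(t-s)\,ds$, and so $u'=v-u$.

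Let $\rho>0$, let $Y\in[0,\rho]$ have mean $a=\alpha\rho$, and put $s=(t-a)/\rho$. The number $\rho-\theta Y$ is a convex combination of $\rho$ and $q\rho$, with weight $Y/\rho$ on the latter. By convexity of $U$, and then of $u$,

$$
\mathbb E\,U(\rho-\theta Y,t-a)\le\rho\big[(1-\alpha)u(s)+\alpha v(s)\big]=\rho\big[u(s)+\alpha u'(s)\big]\le\rho\,u(s+\alpha)=U(\rho,t).
$$

For $\rho=0$ the two ends are equal. Therefore $U(\rho_k,t-A_{k-1})$ is a nonnegative supermartingale. It starts at $u(t)$ and dominates $(A_{k-1}-t)_+$, so monotone convergence gives the first claim.

Next, $\mathbb E(E_0-s)_+\le e^{-s}$ for every real $s$. Thus

$$
\mathbb P(A_\infty>t)\le\mathbb E(A_\infty-t+1)_+\le e^{1-t}\,\mathbb Ee^{qW'}=e^{1-t}\prod_{j\ge1}\frac1{1-q^j}.
$$

Finally, $1-q^m\ge mq^{m-1}\theta$ gives

$$
\log\prod_{j\ge1}\frac1{1-q^j}=\sum_{m\ge1}\frac{q^m}{m(1-q^m)}\le\frac q\theta\sum_{m\ge1}\frac1{m^2}=c_\theta-1.\qquad\square
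$$

We also need a version without normalization.

**Lemma 3.5.** *Let $M,B\ge0$ be constants, and let $1\ge s_1\ge s_2\ge\dots\ge0$ be random. Suppose that $(X_k)$ is adapted and $0\le X_k\le\min\{Ms_k,\;B(s_k-s_{k+1})\}$. Then, with probability at least $1-\beta$,*
$$
\sum_{k\ge1}\mathbb E_kX_k\le\frac{\pi^2}6B+M\ell .
$$

*Proof.* The claim is trivial if $MB=0$. Since $X_k\le Bs_k$, we may also assume $M\le B$. Apply Lemma 3.4 with $Y_k=X_k/M$ and $\theta=M/B$, noting that $\rho_k\ge1-s_1+s_k\ge Y_k$. $\square$

**Final Bound.** Put $s_k=\|x_k-x_\star\|^2/D^2$. Assumptions 1–3 give

$$
0\le\Delta(x_k,Z_k)\le\min\Big\{\frac{LD^2}2s_k,\;\frac{D^2}{2\bar\phi}(s_k-s_{k+1})\Big\}.
$$

Hence $Y_k=2\Delta(x_k,Z_k)/(LD^2)$ satisfies $Y_k\le s_k\le1-\theta\sum_{i<k}Y_i$, and Lemma 3.4 gives (i). By convexity, $n\Delta(\bar x_n)\le\sum_{k\ge1}\Delta(x_k)$ for every $n$, so Lemma 3.5 gives (ii). For $\eta_k=1/L$ we have $\theta=1$, and we use Lemma 3.4 with $c_1=1$ instead. $\square$

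## 4 Convex Optimization without Smoothness

We now drop Assumptions 2 and 3, and describe each loss only through its growth around $x_\star$. The proofs are in Appendix C.

**Assumption 4 (Growth Envelope).** There is a measurable family of convex nondecreasing functions $\omega_z:[0,\infty)\to[0,\infty)$, with $\omega_z(0)=0$ and $\mathbb E\,\omega_Z(s)<\infty$ for all $s$, such that for almost every $z$,
$$
\Delta(x,z)\le\omega_z(\|x-x_\star\|)\qquad\text{for all }x .
$$

In finite dimension this follows from Assumption 1. Indeed, take $\omega_z(s)=\sup_{\|v\|\le1}\Delta(x_\star+sv,z)$. The ball of radius $s$ around $x_\star$ lies in the convex hull of finitely many points $v_i$, so $\omega_z(s)\le\sum_i\Delta(v_i,z)$, which is integrable.

Two quantities derived from the law of $\omega_Z$ determine the rate:

$$
\begin{aligned}
\Phi_n(R)&=\sup\big\{\mathbb E\,\omega_Z(S):\ 0\le S\le R,\ \ \mathbb ES^2\le R^2/n\big\},\\
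\Psi_D(u)&=\sup\big\{\mathbb E[\chi\,\omega_Z(D)]:\ \chi\in\{0,1\},\ \ \mathbb E\chi\le u\big\}.
\end{aligned}
$$

Here $S$ and $\chi$ may depend on $Z$ and on additional randomness. The first quantity is the largest loss caused by errors of mean square $R^2/n$. The second is the loss carried by the worst fraction $u$ of the samples at distance $D$.

**Theorem 4.1.** *Let Assumptions 1 and 4 hold, and run SGD with SPS. For every $n\ge1$ and $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$
\Delta(\bar x_n)\le\frac{\pi^2}6\,\Phi_n(2D)+\Psi_D\Big(\frac{\log(1/\beta)}n\Big).\tag{4.1}
$$

For $\omega_z(s)=Ls^2/2$, the right-hand side is at most $(\pi^2/3+\ell/2)LD^2/n$, while (1.1) gives $(4+4\ell/3)LD^2/n$ for SPS. Nothing is therefore lost by dropping smoothness.

Both terms of (4.1) are necessary for every law of the envelope.

**Theorem 4.2.** *Fix $D>0$ and the law of an envelope. Consider the class of problems that satisfy Assumptions 1 and 4 with an envelope of this law, and have $\|x_1-x_\star\|\le D$. For every $n\ge1$:*

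*(i) $\mathcal M_n(\beta)\ge\Psi_D(1-\beta^{1/n})$ for all $\beta\in(0,1)$;*

*(ii) $\mathcal M_n(\beta)\ge\Phi_n(D/4)$ for all $\beta\in(0,1/8]$.*

*If $\omega_z(s)=Ls^2/2$, both bounds hold already for convex $L$-smooth quadratic losses.*

The function $\Psi_D$ is concave, vanishes at zero and is constant on $[1,\infty)$. Hence the last term of (4.1) exceeds the bound in (i) by a factor of at most $e/(e-1)$, and this factor tends to one as $\ell/n\to0$. If moreover $\omega_z(2s)\le K\omega_z(s)$, then $\Phi_n(2D)\le K^3\Phi_n(D/4)$. For $\beta\le1/8$ we then obtain

$$
\mathcal M_n(\beta)\asymp\Phi_n(D)+\Psi_D(\ell/n),
$$

with constants depending only on $K$. SPS attains this rate without knowing $\omega$, $D$, $n$ or $\beta$.

**Remark 4.3.** We give three examples, for $\beta\le1/8$ and $\ell\le n$.

(i) *Lipschitz losses.* If $\omega_z(s)=Hs$, then $\Phi_n(R)=HR/\sqrt n$ and $\Psi_D(\ell/n)=HD\ell/n$. The minimax rate is $HD\,(n^{-1/2}+\ell/n)$. Failure probabilities as small as $e^{-\sqrt n}$ thus cost only a constant factor.

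(ii) *Random smoothness.* If $f(\cdot,z)$ is $L(z)$-smooth with $\mathbb EL(Z)<\infty$, take $\omega_z(s)=L(z)s^2/2$. Drawing $\chi$ with conditional mean $S^2/R^2$ shows that $\Phi_n(R)=\Psi_R(1/n)$. The minimax rate is $D^2\int_0^{\ell/n}L^*(u)\,du$, where $L^*(u)$ is the $(1-u)$-quantile of $L(Z)$.

(iii) *Heavy-tailed Hölder growth.* Let $\omega_z(s)=H(z)s^\alpha$, with $\alpha\in[1,2]$ and $H\in L^p(\mathcal P)$ for some $p>1$. Hölder's inequality gives $\Phi_n(R)\le\|H\|_pR^\alpha n^{-\min\{\alpha/2,\,1-1/p\}}$ and $\Psi_D(u)\le\|H\|_pD^\alpha u^{1-1/p}$. The error of SPS is at most of order $\|H\|_pD^\alpha\big(n^{-\alpha/2}+(\ell/n)^{1-1/p}\big)$.

## 5 Extensions

**Smoothness on Average.** By Remark 4.3(ii), no tail condition on $L(Z)$ short of boundedness guarantees the rate $n^{-1}$. The weak growth condition of [VBS19] does guarantee it in expectation. We show that it also suffices with high probability. The proof is in Appendix D.

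**Theorem 5.1.** *Let Assumption 1 hold, and suppose that $\mathbb E\|g(x,Z)\|^2\le2\mathcal L\,\Delta(x)$ whenever $\|x-x_\star\|\le D$. Run SGD with SPS. For every $\beta\in(0,1)$, with probability at least $1-\beta$, simultaneously for all $n\ge1$,*
$$
\Delta(\bar x_n)\le2\Big(1+\log\frac1\beta\Big)\frac{\mathcal LD^2}n .
$$

Assumption 2 implies the hypothesis with $\mathcal L=L$, but the hypothesis is much weaker. For example, let $f(x,z)=\frac12\langle z,x-x_\star\rangle^2$ with $Z\sim\mathcal N(0,\Sigma)$, for which no finite $L$ exists. The identity $\mathbb E[\|Z\|^2\langle Z,v\rangle^2]=\operatorname{tr}(\Sigma)\langle v,\Sigma v\rangle+2\|\Sigma v\|^2$ shows that one can take $\mathcal L=3\operatorname{tr}\Sigma$.

## 6 Conclusions

Under convex interpolation, the price of confidence is the loss carried by the fraction $\log(1/\beta)/n$ of samples that an algorithm may never see. SPS pays this price with the asymptotically optimal constant, whatever the growth of the losses. For smooth losses, step size $1/L$ and small $\beta$, it accounts for the entire worst-case error as $n\to\infty$.

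We leave open the largest admissible $\beta_0$, the exact minimax quantile at finite $n$, and the removal of the gap between the radii $D/4$ and $2D$ for rapidly growing envelopes.

## A Appendix: Technical Lemmas

**Lemma A.1.** *Let $f$ be convex and $1$-smooth, with $\min f=f(0)=0$. Put $Y=2f$, $h(x)=\|x\|^2-Y(x)$ and $x^+=x-\nabla f(x)$. For all $x,w$:*

*(i) $\|x^+-x\|^2\le Y(x)$ and $\|x^+\|^2\le h(x)$;*

*(ii) $\sqrt Y$ and $\sqrt h$ are $1$-Lipschitz;*

*(iii) $\|x^+-w\|^2+\frac12Y(x)\le\|x-w\|^2+2Y(w)$.*

*Proof.* Write $g=\nabla f(x)$ and $g'=\nabla f(w)$. Co-coercivity [Nes04, Theorem 2.1.5] states that

$$
f(w)\ge f(x)+\langle g,w-x\rangle+\tfrac12\|g-g'\|^2 .
$$

Setting either point equal to $0$ gives (i). By (i), $\|\nabla Y\|^2\le4Y$ and $\|\nabla h\|^2\le4h$. Hence $\sqrt{Y+\epsilon}$ and $\sqrt{h+\epsilon}$ are $1$-Lipschitz for every $\epsilon>0$, which gives (ii). Co-coercivity also yields

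$$
\|x^+-w\|^2\le\|x-w\|^2+Y(w)-Y(x)+\|g\|^2-\|g-g'\|^2 .
$$

Since $\|g\|^2-\|g-g'\|^2\le\frac12\|g\|^2+\|g'\|^2\le\frac12Y(x)+Y(w)$, we obtain (iii). $\square$

## B Appendix: Section 3

We prove Theorem 3.2. The bound $e^{1-t}$ in Lemma 3.4 is sharp for general adapted sequences. One can use rare jumps of size one until $A_k\approx t-1$, and then, if none has occurred, jump with certainty.

We show that SGD cannot imitate this late change of behavior. Losses of intermediate size near the end must already be visible at earlier iterates, where they make the supermartingale of Lemma 3.4 strictly decrease. The use of an earlier iterate as a reference point is borrowed from last-iterate analyses [SZ13, SK26].

**Additional notation.** Replacing $f(x,z)$ by $\Delta(x_\star+Dx,z)/(LD^2)$, we may assume that $L=\eta_k=1$, $x_\star=0$, $f(0,z)=0$ and $\|x_1\|\le1$. We call such a problem *normalized*. Let $Y(x,z)$ and $h(x,z)$ be as in Lemma A.1, and put

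$$
Y_k=Y(x_k,Z_k),\qquad a_k=\mathbb E_kY_k,\qquad A_k=\sum_{i\le k}a_i,\qquad\rho_k=1-\sum_{i<k}Y_i .
$$

Then $Y_k\le\|x_k\|^2\le\rho_k$, and $A_k$ is $\mathcal F_{k-1}$-measurable. It suffices to prove that $\mathbb P(A_\infty>\ell)\le e^{-\ell}$ for all $\ell$ above a numerical constant.

Let $U$ be the function from the proof of Lemma 3.4, with $\theta=1$. Thus $U(\rho,t)=\rho e^{-t/\rho}$ for $t>0$, with the convention $e^{-t/0}=0$, and $U(\rho,t)\ge\rho$ for $t\le0$.

Let $k\ge0$, and let $c>0$ be $\mathcal F_k$-measurable with $c\|x_{k+1}\|^2\le1$. Lemma 3.4, applied conditionally to $(cY_i)_{i>k}$, gives

$$
\mathbb P(A_\infty-A_k>u\mid\mathcal F_k)\le e^{1-cu}\qquad\text{for all }u\in\mathbb R.\tag{B.1}
$$

For a level $t>0$, let $\sigma=\inf\{k:A_k>t\}$, so that $\{\sigma<\infty\}=\{A_\infty>t\}$. Define

$$
\Gamma=\sum_{i<\sigma}Y_i+a_\sigma\quad\text{if }\sigma<\infty,\qquad\Gamma=0\quad\text{otherwise}.
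$$

Since $a_k\le\rho_k$, we have $\Gamma\le1$. Below, $C$ denotes a numerical constant that may change from line to line.

### B.1 Preliminaries

**Lemma B.1.** *There is a numerical constant $C_0$ such that, for every normalized problem and every level $t\ge2$,*
$$
a_1\,\mathbb E\Gamma\le C_0\sqrt t\;\delta,\qquad\text{where }\ \delta=U(1,t)-\mathbb E\,U(1-Y_1,t-a_1).
$$

*Proof.* Write $a=a_1$ and $y(z)=Y(x_1,z)\in[0,1]$, and abbreviate $y=y(Z)$. Since $\delta\ge0$, we may assume $a>0$.

**Step 1: Reduction.** Put
$$
\iota=a^2+\mathbb E\big[(1-y)\min\{1,ty\}\big].
$$
Using $1/(1-y)\ge1+y$ and $t-a\ge t/2$, we get

$$
\delta\ge e^{-(t-a)}\Big(e^{-a}-1+a+\mathbb E\big[(1-y)(1-e^{-ty/2})\big]\Big)\ge\tfrac13e^{-t}\iota .
$$

The last step uses $e^{-a}-1+a\ge a^2/3$ on $[0,1]$ and $1-e^{-s/2}\ge\frac13\min\{1,s\}$ for $s\ge0$. It is therefore enough to show that

$$
\mathbb E\Gamma\le C\sqrt t\,e^{-t}\,\iota/a.\tag{B.2}
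$$

Let $\mathcal B=\{z:y(z)>7/8\}$ and $p=\mathcal P(\mathcal B)$. Then $p\le2a$, and

$$
\mathbb E[(1-y)\mathbf 1_{\mathcal B}]\le\iota,\qquad\mathbb E[\min\{1,ty\}\mathbf 1_{\mathcal B^c}]\le8\iota,\qquad a\le\iota/a.\tag{B.3}
$$

If $p<a/2$, then $8\iota\ge\mathbb E[y\mathbf 1_{\mathcal B^c}]\ge a/2$. In that case (B.2) follows from $\mathbb E\Gamma\le\mathbb P(A_\infty>t)\le e^{1-t}$. From now on we assume $p\ge a/2$.

**Step 2: Localization.** Put
$$
V_k=\|x_k-x_1\|^2+\frac12\sum_{i<k}Y_i,\qquad u_k=t-A_k .
$$
Let $\mathcal R$ be the set of indices $k$ such that

$$
u_k\ge0,\qquad Z_1,\dots,Z_{k-1}\notin\mathcal B,\qquad V_1,\dots,V_k\le1/8 .
$$

This is an initial segment of the positive integers, and $\{k\in\mathcal R\}\in\mathcal F_{k-1}$. Define

$$
\xi_k=(V_{k+1}-V_k)_+\mathbf 1\{Z_k\notin\mathcal B\},\qquad Q=\sum_{k\in\mathcal R}\xi_k .
$$

Then $V_k\le Q$ for $k\in\mathcal R$. For $k\in\mathcal R$ and $z\in\mathcal B$, Lemma A.1(ii) and $h(x_1,z)\le1-y(z)$ give

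$$
Y(x_k,z)\ge\big(\sqrt{7/8}-\sqrt{1/8}\big)^2>\tfrac13,\qquad h(x_k,z)\le2(1-y(z))+2V_k\le\tfrac12.\tag{B.4}
$$

In particular $a_k\ge p/3\ge a/6$ for $k\in\mathcal R$, so $\mathcal R$ is finite.

We will use the weight $\Omega=\exp(-2(t-A_\infty)_+)$, which equals one on $\{\sigma<\infty\}$. Given the trajectory, $\Omega$ is the probability that $A_\infty+E/2>t$, where $E$ is an independent exponential variable of mean one. Apply (B.1) with $c=1$ at time $0$, and with $c=1+Y_k/2$ at time $k$. The latter is admissible because $\|x_{k+1}\|^2\le1-Y_k$. Since $\mathbb Ee^{cE/2}\le4$ for $c\le3/2$, we obtain

$$
\mathbb E\,\Omega\le4e^{1-t},\qquad\mathbb E[\Omega\mid\mathcal F_k]\le4e^{1-u_k}e^{-u_kY_k/2}.\tag{B.5}
$$

**Step 3: Control of the displacement.** Let $k\in\mathcal R$. Lemma A.1(iii) gives $\xi_k\le2y(Z_k)$. Lemma A.1(i) gives $\xi_k\le2\sqrt{V_kY_k}+\frac32Y_k\le3\sqrt{Y_k}$. Moreover,
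$$
(1+u_k)Y_ke^{-u_kY_k}\le(1+u_kY_k)e^{-u_kY_k}\le1,\qquad\sqrt{1+u_k}\le t .
$$
Together these imply

$$
\xi_ke^{-u_kY_k/2}\le\frac3{\sqrt{1+u_k}}\min\{1,t\,y(Z_k)\}\,\mathbf 1\{Z_k\notin\mathcal B\}.
$$

Condition on $\mathcal F_k$ and use (B.5), then condition on $\mathcal F_{k-1}$ and use (B.3). This gives

$$
\mathbb E[Q\Omega]\le C\iota\;\mathbb E\sum_{k\in\mathcal R}\frac{e^{-u_k}}{\sqrt{1+u_k}} .
$$

The intervals $[A_{k-1},A_k)$, for $k\in\mathcal R$, are disjoint subsets of $[0,\min\{t,A_\infty\})$ of length at least $a/6$. Every $s$ in the $k$-th interval satisfies $t-s\le1+u_k$. Using $\mathbb P(A_\infty>s)\le e^{1-s}$, we conclude that

$$
\mathbb E[Q\Omega]\le\frac{C\iota}a\int_0^t\frac{e^{-(t-s)}}{\sqrt{t-s}}\,\mathbb P(A_\infty>s)\,ds\le C\sqrt t\,e^{-t}\,\frac\iota a.\tag{B.6}
$$

**Step 4: No sample falls in $\mathcal B$.** Let $\mathcal H$ be the event that $Z_k\in\mathcal B$ for some $k\in\mathcal R$. On $\{\sigma<\infty\}\setminus\mathcal H$, let $m$ be the first index outside $\mathcal R$. Then $V_m\le Q$, and either $V_m>1/8$ or $m=\sigma$.

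In the first case, $\Gamma\le1\le8Q$. In the second, Lemma A.1(ii) gives $a_m\le2a+2\|x_m-x_1\|^2$, so $\Gamma\le2V_m+2a$. Hence

$$
\mathbb E[\Gamma\mathbf 1_{\mathcal H^c}]\le8\,\mathbb E[Q\Omega]+2a\,\mathbb E\,\Omega.\tag{B.7}
$$

**Step 5: Some sample falls in $\mathcal B$.** For $v\ge0$, put
$$
b(z,v)=\min\{1/2,\;2(1-y(z))+2v+a\}>0 .
$$
If $k\in\mathcal R$ and $Z_k\in\mathcal B$, then Lemma A.1(i) and (B.4) give $\|x_{k+1}\|^2\le b(Z_k,V_k)$. Apply (B.1), integrate over $Z_k$, and only then use $V_k\le Q$:

$$
\mathbb P(\mathcal H,\ \sigma<\infty)\le\mathbb E\sum_{k\in\mathcal R}\int_{\mathcal B}e^{1-u_k/b(z,V_k)}\,\mathcal P(dz)\le\mathbb E\int_{\mathcal B}\sum_{k\in\mathcal R}e^{1-u_k/b(z,Q)}\,\mathcal P(dz).
$$

The numbers $u_k$, for $k\in\mathcal R$, are at least $(t-A_\infty)_+$ and at least $a/6$ apart. With $b=b(z,Q)\le1/2$, the inner sum is therefore at most

$$
\frac{e\,\Omega}{1-e^{-a/(6b)}}\le e\,\Omega\Big(1+\frac{6b}a\Big).
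$$

By (B.3) and $p\le2a$, the integral of $1+6b/a$ over $\mathcal B$ is at most $26\,\iota/a+24Q$. Since $\Gamma\le\mathbf 1\{\sigma<\infty\}$, it follows that

$$
\mathbb E[\Gamma\mathbf 1_{\mathcal H}]\le C\,\frac\iota a\,\mathbb E\,\Omega+C\,\mathbb E[Q\Omega].\tag{B.8}
$$

Adding (B.7) and (B.8), and using (B.5), (B.6) and $a\le\iota/a$, proves (B.2). $\square$

### B.2 Proof of Theorem 3.2

Let $\ell\ge4$, and define $\sigma$ and $\Gamma$ at level $\ell$. Put

$$
t_k=\ell-A_{k-1},\qquad U_k=U(\rho_k,t_k),\qquad\delta_k=U_k-\mathbb E_kU_{k+1},\qquad\mathcal D=\mathbb E\sum_{k\le\sigma}\delta_k .
$$

The proof of Lemma 3.4 shows that $\delta_k\ge0$.

**Step 1: Error Decomposition.** For every $m$, telescoping gives
$$
\mathbb E\,U_{(\sigma\wedge m)+1}=e^{-\ell}-\mathbb E\sum_{k\le\sigma\wedge m}\delta_k .
$$
In particular $\mathcal D\le e^{-\ell}$. On $\{\sigma=k\}$ we have $t_{k+1}<0$, so $U_{k+1}\ge\rho_{k+1}$. This event belongs to $\mathcal F_{k-1}$, and on it $\mathbb E_k\rho_{k+1}=\rho_k-a_k=1-\Gamma$. Letting $m\to\infty$, we obtain

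$$
\mathbb P(A_\infty>\ell)\le e^{-\ell}-\mathcal D+\mathbb E\Gamma.\tag{B.9}
$$

It remains to show that $\mathbb E\Gamma\le\mathcal D$.

Let $\mathcal J=\{j:t_j\ge\ell/2\}$. This is an initial segment, and $\{j\in\mathcal J\}\in\mathcal F_{j-1}$. For $j\in\mathcal J$ we have $t_{j+1}\ge\ell/2-1\ge\ell/4$, and hence $j<\sigma$. Define $\Gamma_j$ as $\Gamma$, but with the sum restricted to $j\le i<\sigma$.

On $\{\sigma<\infty\}$ we have $\sum_{j\in\mathcal J}a_j\ge\ell/2$, and $\Gamma\le\sum_{i\in\mathcal J}Y_i+\Gamma_j$ for each $j\in\mathcal J$. Averaging over $j$ with weights $a_j$ gives

$$
\Gamma\le\sum_{j\in\mathcal J}Y_j\mathbf 1\{\sigma<\infty\}+\frac2\ell\sum_{j\in\mathcal J}a_j\Gamma_j.\tag{B.10}
$$

We now bound the conditional mean of each summand on $\{j\in\mathcal J\}$. Both summands vanish if $\rho_j=0$, so assume $\rho_j>0$.

**Step 2: Early losses.** We have
$$
U_j\ge(\rho_j-a_j)e^{-t_{j+1}/\rho_j}=\mathbb E_j\big[\rho_{j+1}e^{-t_{j+1}/\rho_j}\big].
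$$
Using $e^s-1\ge s$ and $\rho_j\le1$, we deduce

$$
\delta_j\ge\mathbb E_j\Big[\rho_{j+1}\big(e^{-t_{j+1}/\rho_j}-e^{-t_{j+1}/\rho_{j+1}}\big)\Big]\ge t_{j+1}\,\mathbb E_j\big[Y_je^{-t_{j+1}/\rho_{j+1}}\big].
$$

By (B.1), $\mathbb P(\sigma<\infty\mid\mathcal F_j)\le e\cdot e^{-t_{j+1}/\rho_{j+1}}$. Therefore

$$
\mathbb E_j\big[Y_j\mathbf 1\{\sigma<\infty\}\big]\le\frac{4e}\ell\,\delta_j .
$$

**Step 3: Late losses.** Given $\mathcal F_{j-1}$, the points $x_i/\sqrt{\rho_j}$, for $i\ge j$, are the SGD iterates of the normalized problem with losses $f(\sqrt{\rho_j}\,x,z)/\rho_j$. Apply Lemma B.1 to this problem at level $t_j/\rho_j\ge2$. Its quantities $a_1$, $\Gamma$ and $\delta$ equal $a_j/\rho_j$, $\Gamma_j/\rho_j$ and $\delta_j/\rho_j$, respectively. Hence

$$
a_j\,\mathbb E_j\Gamma_j\le C_0\sqrt{t_j\rho_j}\;\delta_j\le C_0\sqrt\ell\;\delta_j .
$$

**Step 4: Conclusion.** Taking expectations in (B.10) gives

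$$
\mathbb E\Gamma\le\Big(\frac{4e}\ell+\frac{2C_0}{\sqrt\ell}\Big)\mathcal D .
$$

This is at most $\mathcal D$ once $\ell\ge\ell_0:=\max\{8e,16C_0^2\}$. By (B.9), the theorem holds with $\beta_0=e^{-\ell_0}$. $\square$

## C Appendix: Section 4

### C.1 Proof of Theorem 4.1

**Step 1: Duality.** Let $\varphi(u)=\sup\{\mathbb E\,\omega_Z(S):0\le S\le2D,\ \mathbb ES^2\le u\}$. This function is finite and nondecreasing on $[0,\infty)$. It is concave, because one may randomize between two choices of $S$. Let $\lambda\ge0$ be a supergradient of $\varphi$ at $4D^2/n$, and put

$$
\gamma(z)=\max_{0\le s\le2D}\big(\omega_z(s)-\lambda s^2\big)\ge0 .
$$

If $S$ is the smallest maximizer for $z=Z$, then $\mathbb E\gamma(Z)\le\varphi(\mathbb ES^2)-\lambda\mathbb ES^2$. The supergradient inequality therefore gives

$$
\frac{4\lambda D^2}n+\mathbb E\gamma(Z)\le\Phi_n(2D).\tag{C.1}
$$

Next, there is $M\ge0$ such that

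$$
\frac{M\ell}n+\mathbb E(\omega_Z(D)-M)_+\le\Psi_D(\ell/n).\tag{C.2}
$$

This is the usual formula for tail means [RU00]. If $\ell\ge n$, take $M=0$ and $\chi=1$. Otherwise, let $M$ be a $(1-\ell/n)$-quantile of $\omega_Z(D)$, and choose $\chi$ of mean $\ell/n$ with $\mathbf 1\{\omega_Z(D)>M\}\le\chi\le\mathbf 1\{\omega_Z(D)\ge M\}$. In both cases the left-hand side of (C.2) equals $\mathbb E[\chi\,\omega_Z(D)]$.

**Step 2: One iteration.** We claim that $\|x_k-x_\star\|$ is nonincreasing and that

$$
\Delta(x_k,Z_k)\le2\lambda\big(\|x_k-x_\star\|^2-\|x_{k+1}-x_\star\|^2\big)+\gamma(Z_k).\tag{C.3}
$$

If $\Delta(x_k,Z_k)=0$, the iterate does not move and both claims hold. Otherwise $g=g(x_k,Z_k)\ne0$, and we put

$$
r=\frac{\Delta(x_k,Z_k)}{\|g\|},\qquad v=\frac{\langle g,x_k-x_\star\rangle}{\|g\|},\qquad s=2v-r .
$$

Convexity gives $0<r\le v\le\|x_k-x_\star\|$. Expanding the update,

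$$
\|x_k-x_\star\|^2-\|x_{k+1}-x_\star\|^2=rs\ge r^2.\tag{C.4}
$$

So the distances are nonincreasing, and $s\le2v\le2D$. The subgradient inequality, evaluated at $x_\star+sg/\|g\|$, gives

$$
\omega_{Z_k}(s)\ge\Delta(x_k,Z_k)+\|g\|(s-v)=\|g\|\,v .
$$

Consequently,
$$
\Delta(x_k,Z_k)=r\|g\|\le\frac rv\big(\lambda s^2+\gamma(Z_k)\big)\le2\lambda rs+\gamma(Z_k),
$$
which is (C.3).

**Step 3: Truncation.** Put $s_k=\|x_k-x_\star\|/D$ and

$$
X_k=\Big(\Delta(x_k,Z_k)-\gamma(Z_k)-(\omega_{Z_k}(D)-M)_+\Big)_+ .
$$

By (C.3), $X_k\le2\lambda D^2(s_k^2-s_{k+1}^2)\le4\lambda D^2(s_k-s_{k+1})$. By convexity of the envelope,

$$
\Delta(x_k,Z_k)\le s_k\,\omega_{Z_k}(D)\le Ms_k+(\omega_{Z_k}(D)-M)_+ ,
$$

so $X_k\le Ms_k$. Lemma 3.5 thus applies with $B=4\lambda D^2$.

**Step 4: Conclusion.** By the definition of $X_k$,
$$
\Delta(x_k)\le\mathbb E_kX_k+\mathbb E\gamma(Z)+\mathbb E(\omega_Z(D)-M)_+ .
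$$
Average over $k\le n$, and use the convexity of $F$ and Lemma 3.5. With probability at least $1-\beta$,

$$
\Delta(\bar x_n)\le\frac{\pi^2}6\cdot\frac{4\lambda D^2}n+\mathbb E\gamma(Z)+\frac{M\ell}n+\mathbb E(\omega_Z(D)-M)_+ .
$$

The theorem follows from (C.1) and (C.2). $\square$

### C.2 Proof of Theorem 4.2

We adapt two classical devices from learning theory [EHKV89]: samples that reveal nothing, and coordinates that are never observed. The first also appears, as the "lazy" event, in [GPP26, Theorem 4.2].

**The construction.** Let $\omega$ have the given law, and let $S\in[0,D]$ be jointly distributed with it. Take $\mathcal X=\mathbb R^d$ and $x_1=0$, and draw $x_\star$ uniformly from $\{\pm D/\sqrt d\}^d$, independently of the samples. Given $(\omega,S)$, form a set $I$ of coordinates by including each one independently with probability $S^2/D^2$. Put

$$
Z=(\omega,S,I),\qquad f(x,Z)=\omega\big(\|(x-x_\star)_I\|\big).
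$$

For each $x_\star$, this problem belongs to the class. If $\omega(s)=Ls^2/2$, the losses are convex $L$-smooth quadratics. It suffices to show that every estimator fails with probability greater than $\beta$ when $x_\star$ is random, since the same then holds for some fixed $x_\star$.

**(i)** Let $\chi$ be feasible for $\Psi_D(1-\beta^{1/n})$, and take $S=D\chi$. With probability at least $\beta^{(n-1)/n}>\beta$, all $n-1$ samples have $\chi=0$. Conditionally on this event, all observed functions vanish, so $\hat x$ is independent of $x_\star$.

Let $w$ be a unit vector, chosen as a function of $\hat x$, with $\hat x\in\mathbb Rw$. Then $\|\hat x-x_\star\|^2\ge D^2-\langle w,x_\star\rangle^2$, and $\langle w,x_\star\rangle^2$ has conditional mean $D^2/d$. By Markov's inequality, with probability at least $\beta^{(n-1)/n}(1-d^{-1/2})$,

$$
\Delta(\hat x)\ge\mathbb E\Big[\chi\,\omega\big(D\sqrt{1-d^{-1/2}}\big)\Big].
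$$

For large $d$ this probability exceeds $\beta$, and the right-hand side tends to $\mathbb E[\chi\,\omega(D)]$. Taking the supremum over $\chi$ proves (i).

**(ii)** Let $S$ be feasible for $\Phi_n(D)$, and let $d$ be a multiple of $16$. A given coordinate is missed by all $n-1$ samples with probability at least $(1-1/n)^{n-1}\ge1/e$. In that case the observed functions do not depend on its sign. Hence the set $J=\{i:\hat x_i\,x_{\star,i}\le0\}$ satisfies $\mathbb E|J|\ge d/(2e)$, and

$$
\mathbb P\big(|J|\ge d/16\big)\ge\frac{1/(2e)-1/16}{15/16}>\frac18 .
$$

Each coordinate in $J$ has error at least $D/\sqrt d$. So on this event,
$$
\Delta(\hat x)\ge\mathbb E\,\omega\big(D\sqrt{N_d/d}\big),
$$
where, given $(\omega,S)$, the variable $N_d$ is binomial with parameters $d/16$ and $S^2/D^2$. By the law of large numbers and dominated convergence, the right-hand side tends to $\mathbb E\,\omega(S/4)$ as $d\to\infty$. The supremum of this quantity over $S$ is $\Phi_n(D/4)$. $\square$

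## D Appendix: Section 5

**Proof of Theorem 5.1.** Let $r_k=\Delta(x_k,Z_k)/\|g(x_k,Z_k)\|$. If the subgradient vanishes, then $\Delta(x_k,Z_k)=0$, and we set $r_k=0$.

Inequality (C.4) uses only Assumption 1. It shows that $\|x_k-x_\star\|\le D$ and $\sum_kr_k^2\le D^2$. Lemma 3.4, with $\theta=1$ and $Y_k=r_k^2/D^2$, therefore gives $\sum_k\mathbb E_kr_k^2\le D^2(1+\ell)$ with probability at least $1-\beta$.

As in the in-expectation analysis of [GGL+25], the Cauchy–Schwarz inequality yields

$$
\Delta(x_k)^2\le\mathbb E_k[r_k^2]\;\mathbb E_k\|g(x_k,Z_k)\|^2\le2\mathcal L\,\Delta(x_k)\,\mathbb E_k[r_k^2].
$$

Hence $\Delta(x_k)\le2\mathcal L\,\mathbb E_k[r_k^2]$. Summing over $k$ and using $n\Delta(\bar x_n)\le\sum_k\Delta(x_k)$ completes the proof. $\square$
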